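# DECIPHERING THRESHOLD FUNCTIONS OF $k$-VALUED LOGIC WITH A BOUNDED NUMBER OF COUNTEREXAMPLES

Claude

*Autonomous unpublished manuscript*

We ask how many values of a threshold function of $k$-valued logic of $n$ arguments must be requested to identify it if $r$ guesses of the whole function are also allowed, a wrong guess being answered by a counterexample. For fixed $n,r$ and $k\to\infty$, the optimal exponent of $\log k$ is shown to be $1+n/\log(r+2)$ up to absolute constant factors. For $r=1$ and $r=2$ it is $n/2+O(1)$. Only questions are counted, and the running time is not restricted.

## Introduction

One player cuts the board $B(n,k)=\{0,\dots,k-1\}^n$ by a hyperplane. The other tries to reconstruct the cut by asking on which side individual points lie. Give the second player $r$ tokens as well. For a token he may name a whole cut. If it is wrong, his opponent must show a misclassified point, but may choose the least helpful one. How many ordinary questions do the tokens save?

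A function $f:B(n,k)\to\{0,1\}$ is a *threshold function* if its zeros are the points satisfying some inequality $a\cdot x\le a_0$. The *$M$-oracle* returns $f(x)$ at a given point of $B(n,k)$. The *$E$-oracle* receives a threshold function $g$ and either confirms that $g=f$ or returns a point where they differ.

Let $\tau_r(n,k)$ be the least worst-case number of appeals to the $M$-oracle with which a deterministic algorithm identifies $f$ while appealing to the $E$-oracle at most $r$ times. The final answer need not be confirmed. With logarithms to base 2, put
$$\gamma(n,r)=\limsup_{k\to\infty}\frac{\log\tau_r(n,k)}{\log\log k}.$$

For fixed $n$, the algorithm of Maass and Turán [2] uses the $E$-oracle alone and appeals to it $O(\log k)$ times. In [1], Zolotykh and Shevchenko exchange each of these appeals for $O(\log^{n-1}k)$ appeals to the $M$-oracle and obtain $\tau_0=O(\log^nk)$. For $n\ge2$, the bound $\tau_0=\Omega(\log^{n-2}k)$ is proved in [3]. In [4], it is shown that $O(\log^{n-2}k)$ values suffice to specify any threshold function. With the halving method [5], this gives $\tau_0=O(\log^{n-1}k)$. Thus $\gamma(n,0)=n+O(1)$.

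The general problem of saving appeals to the $E$-oracle is studied in [6], and a related oracle for halfspaces is considered in [7]. For our class, the numbers of counterexamples used by these methods grow with $k$. We know of no published result on how the exponent depends on a fixed $r$.

We prove that
$$\max\Big\{1,\ \frac n{\lceil\log(r+2)\rceil}-4\Big\}\le\gamma(n,r)\le\frac{2n}{\log(r+2)}+1 .$$
The exchange between the two oracles is therefore far from linear. Up to an absolute additive constant, the first token halves the exponent, the second changes nothing, and five or six tokens divide it by three. For any fixed $c>1$, the number of tokens needed to reach the exponent $c$ is $2^{\Theta(n)}$. We neither determine $\gamma(n,r)$ exactly nor bound the running time of our algorithm.

Several devices are borrowed. Dyadic cells come from the vertex estimates of Shevchenko, Hayes and Larman, and Cook et al. (see [4, 8]). Testing all popular alternatives before making a guess adapts an idea in [6]. The limit sets in Lemma 5 are in the spirit of Furstenberg's microsets [9]. The lower bound uses a nested form of Angluin's adversary [10], the algebraic units of Bárány, Howe, and Lovász [11], and the lattice approximation of Paz and Schnorr [12].

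## 1. Preliminary Results

Implied constants depend only on the dimension, the numbers of inequalities, and other parameters declared fixed. We use three classical facts.

**(A)** Let $D\subset\mathbb R^n$ be a convex body symmetric about $0$, with successive minima $\lambda_1,\dots,\lambda_n$ relative to $\mathbb Z^n$. Then $\lambda_1\cdots\lambda_n\operatorname{vol}D$ lies between two positive constants (Minkowski). There are also independent integer linear forms $\psi_1,\dots,\psi_n$ with $|\psi_i|=O(1/\lambda_i)$ on $D$ (Mahler). See [13].

**(B)** For fixed $\varepsilon>0$, each finite nonempty $U\subset\mathbb R^n$ has a subset of $O(1)$ points meeting every halfspace that contains at least $\varepsilon|U|$ points of $U$ [14].

**(C)** If a function $B(n,k)\to\{0,1\}$ is not a threshold function, there is a set of at most $n+2$ points on which no threshold function agrees with it [15].

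A polytope is always given with a description
$$K=\{x\in\mathbb R^n: y_j(x)\ge0,\ j=1,\dots,m\},$$
where $y_j$ is affine with linear part $\ell_j$. Write $y=(y_1,\dots,y_m)$. Vectors are compared coordinatewise. For a positive vector $\beta$, put
$$D(\beta)=\{v:|\ell_j(v)|\le\beta_j\text{ for all }j\}.$$
The *$\sigma$-cell* with index $b\in\mathbb Z^m$ is given by $2^{\sigma b_j}\le y_j(x)\le2^{\sigma(b_j+1)}$, $j=1,\dots,m$. A *cell* is a 1-cell.

We say that $K$ has *size at most* $\Phi$ if there are numbers $t_1\ge\dots\ge t_n\ge1$ with product at most $\Phi$ and independent integer linear forms $\psi_i$ such that $\psi_i$ varies on $K$ by less than $2^{t_i}$.

A *progression* is a set $\{x+\sum_{i=1}^n u_iv_i: u_i=0,\dots,d_i\}$, where $x\in\mathbb Z^n$, the $v_i\in\mathbb Z^n$ are independent, and the sides $d_i$ are nonnegative integers. Its *size* is $\prod\log(2+d_i)$.

**Lemma 1.** *Let $t_1\ge\dots\ge t_n\ge1$ and $\sigma\ge1$. For any $m$ real affine functions $y_j$, the vector $(\lfloor\sigma^{-1}\log|y_j(x)|\rfloor)_j$ takes $O(R_\sigma)$ values on the integer box $0\le x_i\le2^{t_i}$, where $R_\sigma=\prod\max\{1,t_i/\sigma\}$. The entry $-\infty$ is allowed.*

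PROOF. Consider first one function $y$. List the points by nondecreasing $|y|$, and mark those outside the affine hull of their predecessors. At most $n+1$ points are marked. By Cramer's rule, any point $x$ is an affine combination, with coefficients bounded by $2^{O(t_1)}$, of the marked points listed no later than $x$. If $x'$ is the last of these, then $|y(x')|\le|y(x)|\le2^{O(t_1)}|y(x')|$. Hence one entry takes $O(\max\{1,t_1/\sigma\})$ values.

Now use induction on $n$. Rescaling the functions changes the count by a bounded factor, so assume that those involving $x_1$ have coefficient 1 at $x_1$. If $|y_j(x)|$ is least among these, each other $|y_i(x)|$ among them is within a factor 2 of $\max\{|y_j(x)|,|y_i(x)-y_j(x)|\}$. The differences $y_i-y_j$ do not involve $x_1$. Thus the vector is determined, up to $O(1)$ possibilities, by one entry and by the corresponding vector for $O(1)$ functions of $x_2,\dots,x_n$. Lemma 1 is proved.

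**Lemma 2.** *Let $K$ have size at most $\Phi$, and let $A>0$. There is a set $\mathcal N(K,A)$ of $O(A^{-1}\Phi\log^n(2\Phi))$ integer points of $K$ with the following property. An affine function that is nonpositive on a progression in $K$ of size at least $A$ is nonpositive at some point of $\mathcal N(K,A)$.*

PROOF. We use induction on $n$, for all $m$ at once. For $n=0$, take the only point if $A\le1$, and nothing otherwise. Let $n\ge1$. Adding a small constant to the $y_j$, we may assume that they are positive at all integer points of $K$.

*Reduction to one cell.* For any hyperplane, one of its closed halfspaces contains a subprogression with sides $\lfloor d_i/2\rfloor$. Such a *halving* reduces the size by a bounded factor.

Given a progression in $K$, replace its sides of length 1 by 0, and keep only the points with $d_i/3\le u_i\le2d_i/3$. Since $y_j$ is nonnegative on the original progression, it now varies by a factor of at most 2. After $m$ halvings the progression lies in one cell. Reducing $A$ by a constant factor, we need only treat such progressions.

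Let $\sigma$ run through $1,2,4,\dots,\sigma^*$, where $\sigma^*$ is the first power of two not less than $t_1$. Consider only $\sigma$-cells containing an integer point. By Lemma 1, applied in the coordinates $\psi_i$, there are $O(R_\sigma)$ of them. The *parent* of the $\sigma$-cell with index $b$ is the $2\sigma$-cell with index $\lfloor b/2\rfloor$.

Call a $\sigma$-cell $P$ *long* if some primitive integer vector $v$ satisfies $|\ell_j(v)|\le2^{\sigma(b_j-1)}$ for all $j$. Then $P\pm2^\sigma v\subset K$, so $\psi_i(v)=0$ whenever $t_i\le\sigma$. In particular, no $\sigma^*$-cell is long.

A 1-cell that is not long has at most $2^m$ integer points, so it matters only if $A=O(1)$. In that case include the integer points of all such cells, $O(\Phi/A)$ in total. Every other cell lies in a long $\sigma$-cell $P$ whose parent is not long. Fix such a $P$ and its vector $v$.

*Projection along $v$.* Since the parent is not long, (A) gives $n$ independent integer forms $\chi$ whose variations on $P$ and values at $v$ are bounded by $2^{O(\sigma)}$. Complete the forms $\psi_i$ with $t_i\le\sigma$ to a basis using these forms. One of those added, say $\chi_1$, is nonzero at $v$. Replace every other added form $\chi$ by $\chi_1(v)\chi-\chi(v)\chi_1$, and discard $\chi_1$.

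The resulting $n-1$ forms vanish at $v$. They show that the projection $\bar P$ of $P$ along $v$ has size $O(\Phi/(\sigma R_\sigma))$ relative to the lattice $\mathbb Z^n/\mathbb Zv$.

Cut $\bar P$ by $O(1)$ hyperplanes into polytopes over each of which the lower and upper endpoints $e^-,e^+$ of the fibres of $P$ are affine functions. Apply the induction hypothesis to each part with $cA/\sigma$ in place of $A$, where $c$ is a small constant. For each point obtained, include one integer point from each of the segments $[e^--v,e^-]$ and $[e^+,e^++v]$ over it. These segments lie in $K$. This adds $O(\Phi\log^{n-1}(2\Phi)/(AR_\sigma))$ points. Summation over $P$ and $\sigma$ gives the stated bound.

*Verification.* Let $h\le0$ on a progression of size at least $A$ in $P$. Its sides are at most $2^{O(\sigma)}$. Drop one generator so that the others are independent modulo $v$, project, and make $O(1)$ halvings. We obtain a progression of size at least $cA/\sigma$ in one part of $\bar P$.

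Suppose that $h$ is nondecreasing along $v$; the other case is symmetric. Then $h\circ e^-\le0$ on the new progression, and hence at a point supplied by the induction hypothesis. So $h\le0$ on the segment $[e^--v,e^-]$ over that point. Lemma 2 is proved.

**Lemma 3.** (i) *Let an affine function $h$ be positive on $\mathcal N(K,A)$ and nonpositive at an integer point $x$ with $y(x)>0$. Then $A>1$ and, for fixed $C$, the polytope $\{p\in K:y(p)\le Cy(x)\}$ has size $O(A)$.*

(ii) *For the cell with index $b$ there are $O(1)$ integer points $w$, all satisfying $y_j(w)\ge2^{b_j-1}$ for every $j$, such that any affine function nonpositive at an integer point of the cell is nonpositive at one of them.*

PROOF. (i) Let independent integer vectors $v_i$ attain the successive minima $\lambda_i$ of $D(y(x))$. Choose their signs so that $h$ does not increase along them. The progression starting at $x$ with these generators and sides $\lfloor1/(n\lambda_i)\rfloor$ lies in $K$, and $h\le0$ on it. Its size, which is at least 1, is therefore less than $A$. The forms given by (A) for $D(y(x))$ complete the proof.

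(ii) Let $S$ be the set of integer vectors in $D((2^{b_j-1})_j)$. Let $U$ be the set of integer points with $2^{b_j-1}\le y_j\le5\cdot2^{b_j-1}$ for all $j$. Splitting each range into four equal parts shows that $|U|\le4^m|S|$.

If $x$ is an integer point of the cell and $h(x)\le0$, then $x+S\subset U$. By symmetry, $h\le0$ on at least half of $x+S$. Apply (B). Lemma 3 is proved.

We next define the points to which counterexamples will be reduced. Let $x$ be an integer point with $y(x)>0$. Take a nonempty $J\subset\{1,\dots,m\}$ and a power of two $\sigma$ with $2^\sigma\ge2(4m)^m$. Obtain $\beta$ from $y(x)$ by multiplying the coordinates in $J$ by $2^\sigma$, and put
$$P(x,J,\sigma)=\big\{p\in x+\operatorname{span}\big(\mathbb Z^n\cap D(\beta/(4n))\big):\ y(p)\ge\beta/2\big\}.$$
The point $x$ is *terminal* for a linear form $a$ if $a(p)>a(x)$ for every $p$ in every $P(x,J,\sigma)$.

Let $G$ be a finite nonempty set of integer points of $K$, all congruent modulo $m$. For each $j$, choose a point of $G$ maximizing $y_j$, and let $c(G)$ be the mean of these $m$ points. This is an integer point of the convex hull of $G$, and
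$$y(c(G))\ge y(w)/m\qquad(w\in G).\tag{1}$$

**Lemma 4.** *Suppose that $1\le y_j\le2^L$ at the integer points of $K$, where $L\ge2$. Let $h$ be an unknown affine function, nonpositive at a given integer point $x_0\in K$. With $O(L\log L)$ questions "is $h(w)\le0$?" about integer points of $K$, one can find an integer point $x$ such that*
$$h(x)\le0,\qquad y(x)\ge(4m)^{-m^n}y(x_0),$$
*and $x$ is terminal for the linear part of every affine function that is nonpositive at $x_0$ and gives the same answers.*

PROOF. For each $P(x,J,\sigma)$, tile the affine subspace in its definition by parallelepipeds with integer corners and edge vectors in $D(\beta/(4n))$. For each vertex of $P(x,J,\sigma)$, take the corners of one tile containing it. Let $\mathcal T(x)$ consist of all these corners.

Each corner $w$ satisfies $y(w)\ge\beta/4$. Hence only $\sigma\le L+2$ contribute, so $|\mathcal T(x)|=O(\log L)$. Moreover,
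$$y(w)\ge y(x)/4,\qquad\prod y_j(w)\ge2m^m\prod y_j(x).$$
If $x$ is not terminal for $a$, then $a(w)\le a(x)$ for some $w\in\mathcal T(x)$.

Start with $x=x_0$ and ask about all points of $\mathcal T(x)$. If $h$ is positive at all of them, stop; $x$ is terminal as required. Otherwise store one $w\in\mathcal T(x)$ with $h(w)\le0$. Replace $x$ by $c(G)$, where $G$ consists of the stored points congruent to $w$ modulo $m$, and repeat.

The inequality $h(x)\le0$ is preserved. By (1), $\prod y_j(x)$ at least doubles, so there are at most $mL$ replacements. Number the residue classes in order of first use. By (1) and induction on $i$, every point $c(G)$ formed from the $i$th class has $y(c(G))\ge(4m)^{-i}y(x_0)$. There are $m^n$ classes. Lemma 4 is proved.

The next lemma is the main step. In its bound, the factor $L^n$ occurs only once for the whole tuple.

**Lemma 5.** *Fix $i$. Let $K_1,\dots,K_i\subset\mathbb R^n$ be polytopes with fixed numbers of inequalities, each satisfying $1\le y_j\le2^L$ at its integer points, $L\ge2$. Call integer points $x_l\in K_l$, $l=1,\dots,i$, compatible if there is one linear form $a$ such that each $x_l$ is terminal for $a$ or $-a$. Then only $O(L^{n+i})$ tuples of cells contain compatible tuples.*

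PROOF. *Step 1. Passage to a limit.* Attach to a compatible tuple the vector of all numbers $\log y_j(x_l)$. Let $N(s)$ be the greatest number of distinct integer parts of such vectors in a cube of side $s$ with integer corners. The maximum is over all systems of polytopes with the given numbers of inequalities; here we require only that $y(x_l)>0$. It suffices to prove that $N(s)=O(s^{n+i})$.

Suppose otherwise. Then infinitely many $s$ satisfy
$$N(s')\le N(s)(s'/s)^{n+i}\qquad(1\le s'\le s).$$
For each of them, take an extremal system and cube. Rescale the $y_j$ so that the tuples counted have $1\le y_j(x_l)\le2^s$. This does not affect terminality. Let $Z_s$ be the set of their vectors divided by $s$.

Fix a nonprincipal ultrafilter on these values of $s$. From now on, points, forms, and subspaces are sequences indexed by $s$. Limits, $o(s)$ terms, and assertions about such sequences are understood along the ultrafilter. Let $Z$ be the set of limits of sequences of points of $Z_s$. It is compact and is the limit of $Z_s$ in the Hausdorff metric.

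We shall show that $Z$ has Hausdorff dimension at most $n+i-1$. It then has a finite cover by open cubes whose sides $\rho_\alpha$ satisfy $\sum(2\rho_\alpha)^{n+i}<1$. These cubes also cover $Z_s$, which gives the contradiction
$$N(s)\le\sum N(\lfloor2\rho_\alpha s\rfloor)<N(s).$$

*Step 2. Countably many classes.* Consider one of the polytopes. The *order* of a nonnegative sequence $t$ is $\operatorname{ord}t=\lim s^{-1}\log t\in[-\infty,\infty]$. For a constant vector $b\in\mathbb R^m$, let $D_b=D((2^{sb_j})_j)$, and let $\|\cdot\|_b$ be the corresponding norm.

Take independent vectors attaining the successive minima of $D_b$. Let $V(b)$ be spanned by those whose norms have negative order, and $W(b)$ by those whose norms have nonpositive order. Every integer vector with $\operatorname{ord}\|v\|_b<0$ lies in $V(b)$, and similarly for $W(b)$.

Both subspaces increase with $b$. A sufficiently small decrease of $b$ preserves $V(b)$, and a sufficiently small increase preserves $W(b)$. Thus all these subspaces occur at rational $b$, and there are only countably many.

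Let $x$ be terminal for $a$, and put $b_j=\operatorname{ord}y_j(x)\in[0,1]$. Write $1_J$ for the indicator vector of $J$ and $\mathbf 1$ for the vector of ones. By monotonicity, there is a rational $\delta>0$ such that $W(b+\delta\mathbf 1)=W(b)$ and each $V(b+t1_J)$ is constant for $0<t\le\delta$. Denote these subspaces by $W$ and $V_J$.

For $u\in\mathbb R^m$, let $D_u^J$ be the image of $D_u\cap W$ in $W/V_J$. Minima and volumes in this quotient refer to the image of the lattice $W\cap\mathbb Z^n$.

All minima of $D_b^J$ have order at most 0, by the definition of $W$. All minima of $D^J_{b+\delta1_J}$ have order at least 0. Indeed, suppose a nonzero quotient vector had norm of negative order. Reducing a lift modulo the short vectors spanning $V_J$ would give an integer vector outside $V_J$ whose norm has negative order.

Since $D_b^J\subset D^J_{b+\delta1_J}$, all minima of both bodies have order 0. By (A), so do their volumes.

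For nested symmetric convex bodies $D'\subset D''$ of dimension at most $n$,
$$D''\subset n\,(\operatorname{vol}D''/\operatorname{vol}D')\,D'.\tag{2}$$
This follows by comparing the volumes of $D'$ and $\operatorname{conv}(D',\pm p)$ for $p\in D''$. Consequently,
$$D^J_{b+\delta1_J}\subset2^{o(s)}D_b^J.\tag{3}$$

After decreasing $\delta$, we also have, for all $J,J'$ and $0\le t'<t\le\delta$,
$$D^J_{b+t1_{J'}}\subset2^{t's}D^J_b\quad\Longrightarrow\quad V_{J'}\subset V_J.\tag{4}$$
To prove this, assume $V_J\ne W$. Let $F(t)$ be the order of the least factor by which $D_b^J$ must be dilated to contain $D^J_{b+t1_{J'}}$. Choose a basis of forms $z$ on $W/V_J$ such that $\max|z|$ is within a constant factor of the norm of $D_b^J$.

By linear programming duality, the maximum of $z$ on $D_u\cap W$ is the minimum of $\sum_{j\in I}|z_j^I|2^{su_j}$ over the expansions $z=\sum_{j\in I}z_j^I\ell_j$ in bases $\{\ell_j\}_{j\in I}$ of $W^*$. Hence $F$ is built by maxima and minima from finitely many functions of the form $\text{const}$ or $\text{const}+t$. Since $F(0)=0$, for small $\delta$ either $F(t)=t$ throughout $[0,\delta]$ or $F(t)=0$ throughout.

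The premise of (4) excludes the first case. In the second, the short vectors spanning $V_{J'}$ have images whose $D_b^J$-norms have negative order. These images must vanish, which proves (4).

For each of the subspaces $V=V_J$, minimize $a$ over $K\cap(x+V)$. An optimal basis gives a minimizer $p_V$ and an index set $I_V$ such that $\{\ell_j\}_{j\in I_V}$ is a basis of $V^*$ and
$$a|_V=\sum_{j\in I_V}c_j\ell_j,\qquad c_j\ge0,\qquad y_j(p_V)=0\quad(j\in I_V).$$

The *parameters* of $(x,a)$ are the sum $\sum b_j$ and, for each $V_J$, the numbers
$$\max\{-2,\ \operatorname{ord}(c_j/\max_{j'}c_{j'})\}.$$
These numbers are taken to be 0 if all $c_j$ vanish. The *class* of $(x,a)$ records $\delta$, $W$, all $V_J$ and $I_{V_J}$, and $\lfloor b/\delta\rfloor$. There are countably many classes.

*Step 3. Within a class, the parameters control $b$.* Let $(x,a)$ and $(x',a')$ belong to one class, with parameters differing by at most $\eta$. Put $\Gamma=m+n+4$. We claim that
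$$\|b-b'\|_\infty\le\Gamma^{m+1}\eta.\tag{5}$$

Suppose not. Among the $m+1$ intervals $(\theta,\Gamma\theta)$ with $\theta=\Gamma^{-l}\|b-b'\|_\infty$, $1\le l\le m+1$, one contains none of the numbers $|b_j-b_j'|$. Fix it, and note that $\eta<\theta$ and $\Gamma\theta\le\delta$. Put
$$J=\{j:b'_j-b_j\ge\Gamma\theta\},\qquad J'=\{j:b_j-b'_j\ge\Gamma\theta\}.$$
At least one of these sets is nonempty. Since $|\sum b_j-\sum b'_j|<\theta$, both are.

Let $b''=\max(b,b')$. Then $b''\le b+\delta1_J+\theta\mathbf 1$, so (3) gives
$$D^J_{b''}\subset2^{\theta s+o(s)}D_b^J.\tag{6}$$
The volume of $D^J_{b''}$ thus has order at most $n\theta$. The volume of $D^J_{b'}$ has order 0, because the classes coincide. By (2),
$$D^J_{b'+\Gamma\theta1_{J'}}\subset D^J_{b''}\subset2^{(n+1)\theta s}D^J_{b'}.$$
Now (4), applied to $x'$, gives $V_{J'}\subset V_J$. By symmetry, $V_J=V_{J'}$. Call this subspace $V$.

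Put $g=\sum c_jy_j(x)$ and $g'=\sum c'_jy_j(x')$, summing over $I_V$. The two points still play symmetric roles. If $c=0$ or $c'=0$, assume that $c=0$. Otherwise, scale $a,a'$ so that $\max c_j=\max c'_j=1$, and assume that $g'\le g$. With $R=2^{2\theta s}$, in both cases
$$\sum c_jy_j(x')\le Rg.$$
In the second case this follows from $c_j\le2^{\theta s}\max\{c'_j,2^{-2s}\}$, $y_j(x')\le2^s$, and $g'\ge1$.

The integer vector $x'-x$ lies in $2^{o(s)}D_{b''}$, and $b''\le b+\delta\mathbf 1$. Hence it lies in $W$. By (6), we can write $x'-x=v+u$ with $v\in V$ and $u\in R\,D(y(x))$. Therefore
$$a(v)=\sum c_j\big(y_j(x')-y_j(x)-\ell_j(u)\big)\le2Rg.$$
Consider the point
$$p=x+\frac{p_V-x}4+\frac v{8R}\in x+V.$$
Since $a(p_V-x)=-g$, we have $a(p)\le a(x)$. Also,
$$y(p)\ge\frac34y(x)+\frac{y(x')-(1+R)y(x)}{8R}\ge\frac{y(x)}2+\frac{y(x')}{8R}.$$

Let $\sigma$ be the power of two in $(\theta s/2,\theta s]$. As $\Gamma>3$, we get $y_j(p)\ge2^\sigma y_j(x)$ for $j\in J$. The subspace $V=V(b+\frac\theta21_J)$ is spanned by integer vectors whose norms at $b+\frac\theta21_J$ have negative order. These vectors lie in the body $D(\beta/(4n))$ used to define $P(x,J,\sigma)$. Thus $p\in P(x,J,\sigma)$, contrary to the terminality of $x$. This proves (5).

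*Step 4. Counting parameters.* For each of the $i$ polytopes, fix a class and the sign of $a$. All the $c_j$ are then fixed linear functions of the common form $a\in\mathbb R^n$.

For a positive integer $\nu$, consider the hyperplanes $c_j=0$ and $c_j=2^{-ts/\nu}c_{j'}$, $t=0,\dots,2\nu$. These $O(\nu)$ hyperplanes pass through the origin, so they produce $O(\nu^{n-1})$ sign vectors for every $s$. The same bound holds for limiting sign vectors, since any finitely many of these occur at a common $s$.

A sign vector determines all parameters except the $i$ sums to within $1/\nu$. Each sum lies in a bounded interval. By (5), the corresponding part of $Z$ is covered by $O(\nu^{n-1+i})$ sets of diameter $O(1/\nu)$. As $Z$ is a countable union of such parts, its Hausdorff dimension is at most $n+i-1$. Lemma 5 is proved.

For the lower bound we use different objects. A *$Q$-tree* on $X\subset\mathbb Z^N$ is a complete $Q$-ary rooted tree with an integer affine form $h_\nu$ at each node. Put $S_\nu=\{x\in X:h_\nu(x)\le0\}$. For every internal node $\nu$, we require the $Q$ symmetric differences $S_\nu\triangle S_\mu$, with $\mu$ a child of $\nu$, to be nonempty and pairwise disjoint.

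A *cone* is a set $\{\xi\in\mathbb Z^N:y_j(\xi)\ge0,\ j=1,\dots,N\}$, where the affine functions $y_j$ have real algebraic coefficients and independent linear parts. The orthant $\mathbb Z_+^N$ is an example. A tree on a cone has *height at most* $H$ if all its forms can be written as $\sum c_jy_j-c_0$ with $1/H\le c_j\le H$ for $j\ge1$ and $|c_0|\le H$.

**Lemma 6.** *Suppose that a fixed cone in $\mathbb Z^N$ carries a $Q$-tree of positive depth and height at most $H$, where $H\ge2$. Let $a\in\{1,\dots,\lfloor H\rfloor\}^{N+1}$. Then $\mathbb Z_+^{N+1}$ carries a $Q$-tree of the same depth and of height $H^{O(1)}$, all of whose forms $a'\cdot x-\theta'$ satisfy*
$$\theta'>0,\qquad|a'_j-Ta_j|\le T/H$$
*for one positive even integer $T\le H^{O(1)}$.*

PROOF. Use the maximum norm. For large $\|\xi\|$, we have $\max|y_j(\xi)|=\Omega(\|\xi\|)$. Hence there is $\rho\le H^{O(1)}$ such that
$$\|\xi\|>\rho,\ \ \min_j y_j(\xi)\ge-\|\xi\|/\rho\quad\Longrightarrow\quad h_\nu(\xi)>0\text{ for all }\nu.\tag{7}$$
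By Liouville's inequality, there is $\eta$ with $H^{-O(1)}\le\eta\le1/2$ such that every negative value $y_j(\xi)$ at an integer point with $\|\xi\|\le\rho$ is less than $-2\eta$. Put
$$Y(\xi)=\Big(y_1(\xi)+\eta,\ \dots,\ y_N(\xi)+\eta,\ \ \rho'-\sum_{j\le N}a_jy_j(\xi)/a_{N+1}\Big),$$
where $\rho'\le H^{O(1)}$ makes the last coordinate at least 1 for $\|\xi\|\le\rho$.

We approximate a multiple of $Y$ by a bijection onto a lattice hyperplane. Multiply the linear part of $Y$ by a large integer $T_1$, and round it to an integer matrix of rank $N$. By Hermite reduction, this matrix equals $U\Delta$, where $U$ is unimodular with entries bounded by $(T_1H)^{O(1)}$ and $\Delta$ vanishes below the diagonal.

Let $\Sigma$ be the $(N+1)\times N$ matrix with ones at the positions $(j+1,j)$ and zeros elsewhere. For any integer $T_2$, the last $N$ rows of $T_2\Delta+\Sigma$ form a unitriangular matrix. So the columns of $U(T_2\Delta+\Sigma)$ extend to a basis of $\mathbb Z^{N+1}$.

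Let $\iota$ be the affine map with this linear part whose constant term is $T_1T_2Y(0)$, rounded. It maps $\mathbb Z^N$ bijectively onto the integer points of a hyperplane $z\cdot x=z_0$ with integer coefficients. Take $T_1$, and then $T_2$, to be sufficiently large powers of $\lceil H\rceil$. The coefficients of $\iota/(T_1T_2)-Y$ are then smaller than any prescribed power of $1/H$. We may therefore assume that they are less than $\eta/(N\rho+1)$ in absolute value. Since $a$ annihilates the linear part of $Y$, we may also assume that
$$z_{N+1}>0,\qquad|z_ja_{N+1}/z_{N+1}-a_j|\le1/(2H).$$

For $\|\xi\|\le\rho$, the vector $\iota(\xi)$ is strictly positive if $\xi$ is in the cone, and has a negative coordinate otherwise. For $\|\xi\|>\rho$, both membership in the cone and the condition $\iota(\xi)\ge0$ imply the premise of (7). Thus $\iota(S_\nu)$ is exactly the set of nonnegative integer points of the hyperplane at which $h_\nu\circ\iota^{-1}\le0$. Some $S_\nu$ is nonempty and $z>0$, so $z_0>0$.

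Using $U^{-1}$ and the unitriangular matrix, extend $\iota^{-1}$ to an integer affine map on $\mathbb Z^{N+1}$ with coefficients bounded by $H^{O(1)}$. Assign to the node $\nu$ the form
$$\Lambda(z\cdot x-z_0)+h_\nu(\iota^{-1}x).$$
At points of $\mathbb Z_+^{N+1}$ off the hyperplane, $|z\cdot x-z_0|\ge(1+\|x\|)/(z_0+2)$. Hence, for a sufficiently large multiple $\Lambda\le H^{O(1)}$ of $2a_{N+1}$, the signs at these points do not depend on $\nu$. The required inequalities hold with $T=\Lambda z_{N+1}/a_{N+1}$. Lemma 6 is proved.

## 2. Main Results

**Theorem 1.** *For fixed positive integers $n,q$ and $r\ge\binom{2q-2}{q-1}-1$,*
$$\tau_r(n,k)=O\big(\log^{n/q+1}k\,(\log\log k)^n\big).$$

PROOF. Put $L=\log k$ and $A_j=L^{n(q-j)/q}$. The algorithm maintains $q$ levels. Level $j$ has $O(1)$ polytopes of size $O(A_{j-1})$, called *regions*, and a threshold function $g_j$. The only region of level 1 is $[-\frac12,k-\frac12]^n$.

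Write $g_j$ by an inequality $a\cdot x\le a_0$ with integer coefficients bounded by $k^{O(1)}$ (see [1]). The hyperplane $a\cdot x=a_0+\frac12$ cuts the regions of level $j$ into *pieces*. Pieces without integer points are discarded. Every polytope used will be described by $O(1)$ integer affine functions that have coefficients bounded by $k^{O(1)}$ and take odd values on $\mathbb Z^n$. Thus $1\le y\le2^{O(L)}$ at its integer points, and Lemmas 4 and 5 apply.

An integer point of a piece of level $j$ is an *error* if $f\ne g_j$ there. An affine function $h$ is *admissible* if it has no zero on $B(n,k)$ and the threshold function with zeros $\{h<0\}$ agrees with all answers so far. If $h$ defines $f$, the errors of any one piece are its integer points with $h\le0$, or those with $-h\le0$.

A cell of a piece is a *key* of $h$ if it contains a point terminal for the linear part of $h$ or of $-h$. Let $N_j(p)$ be the number of ordered $p$-tuples of cells, from pieces of levels at most $j$, that are all keys of one admissible function. In particular, $N_j(0)=1$. By Lemma 5, we can fix $Q=O(L^{n/q+1})$ so that $N_j(q)<Q^q$ always holds.

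The algorithm uses two operations.

*Fitting level $j$.* Run the algorithm of [2], which reaches $f$ within $O(L)$ threshold hypotheses whatever counterexamples it receives. For each hypothesis, form the pieces $K$ and ask the $M$-oracle about all the sets $\mathcal N(K,A_j)$. If an error is found, return it as a counterexample. Otherwise stop and take the hypothesis as $g_j$.

This is a partial form of the reduction in [1]. By Lemma 2, it costs $O(L^{n/q+1}\log^nL)$ questions. Since $A_q=1$, Lemma 3(i) shows that the fitted level $q$ has no errors.

*Refining level $j<q$.* The level has a counter $p_j\in\{1,\dots,q\}$ with $N_j(p_j)<Q^{p_j}$. Call a cell of level $j$ *heavy* if it is the first entry of at least $Q^{p_j-1}$ of the tuples counted by $N_j(p_j)$. Fewer than $Q$ cells are heavy. For each of them, ask about the points given by Lemma 3(ii).

In each piece $K$, with $m$ inequalities, sort the errors just found into residue classes modulo $m$. For each nonempty class $G$, make
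$$\{x\in K:\ y(x)\le(4m)^{m^n+1}y(c(G))+\tfrac12\mathbf 1\}\tag{8}$$
a region of level $j+1$. The point $c(G)$ is an error, while $\mathcal N(K,A_j)$ contains none. By Lemma 3(i), the region has size $O(A_j)$. Each piece yields at most $m^n$ regions with $2m$ inequalities each, so the numbers of regions and inequalities are bounded in terms of $n$ and $q$.

*The main loop.* Initially, set all counters to $q$. Fit and refine the levels in order, the last level being only fitted.

Define $f^*(x)=g_j(x)$, where $j$ is the largest level having a region that contains $x$. If $f^*$ is a threshold function, submit it to the $E$-oracle and stop if it is confirmed. If it is not, use (C) to find a point where $f^*\ne f$ with $n+2$ appeals to the $M$-oracle.

Let $x_0$ be the counterexample obtained. It is an error in a piece $K$ of some level $j<q$, and it lies in no region of level $j+1$. Apply Lemma 4 to obtain an error $x\in K$. Let $P$ be a cell containing $x$. Then $P$ is a key of every function that remains admissible.

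The cell $P$ was not heavy when level $j$ was last refined. Otherwise, an error $w$ with $y(w)\ge y(x)/4$ would have been found. By (1) and Lemma 4, the corresponding region (8) would then contain $x_0$.

Since that refinement, the pieces of levels at most $j$ have not changed, and the set of admissible functions has only shrunk. Prefixing $P$ to a tuple now counted by $N_j(p_j-1)$ gives a tuple counted at that refinement. Hence, now,
$$N_j(p_j-1)<Q^{p_j-1}.$$
As $N_j(0)=1$, this forces $p_j\ge2$. Thus no counterexample exists when all counters equal 1. In that state, or if $q=1$, we output $f^*$ without asking.

Otherwise, put $p=p_j-1$, and let $j'\le j$ be the first level with $p_{j'}>p$. We have $N_{j'}(p)\le N_j(p)<Q^p$. Set $p_{j'}=p$ and refine level $j'$ again. Rebuild all later levels with their counters reset to $q$, and repeat the loop.

The sequence $(p_1,\dots,p_{q-1})$ stays nondecreasing and becomes lexicographically smaller at each repetition. There are $\binom{2q-2}{q-1}$ such sequences, and no appeal is made in the last one. Each repetition, like the initial construction, costs $O(L^{n/q+1}\log^nL)$ appeals to the $M$-oracle. Theorem 1 is proved.

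**Theorem 2.** *Let $e,q,n$ be fixed positive integers with $n\ge q(e+3)-1$, and let $r\le2^q-2$. Then*
$$\tau_r(n,k)=\Omega(\log^ek).$$
*This holds even if arbitrary functions may be submitted to the $E$-oracle.*

PROOF. Let $\mathcal O$ be the ring of integers of a totally real field of degree $d=e+1$. The totally positive units congruent to 1 modulo $2\mathcal O$ form a subgroup of finite index in the unit group. By Dirichlet's theorem, for large $H$ there are $Q=\Omega(\log^eH)$ such units $u$ with all conjugates in $[1/H,H]$.

If $\xi\in\mathcal O$ is nonzero and has nonnegative conjugates, its norm is at least 1. The inequality of arithmetic and geometric means gives
$$\operatorname{Tr}(\xi/u)\ge d,\quad\text{with equality only for }\xi=u.\tag{9}$$

We show by induction on $q$ that a fixed cone of dimension $q(e+3)-2$ carries a $Q$-tree of depth $2^q-1$ and height $H^{O(1)}$.

For $q=1$, take the elements of $1+2\mathcal O$ with nonnegative conjugates, identified with a cone in $\mathbb Z^d$. Put $\operatorname{Tr}\xi$ at the root and $\operatorname{Tr}(\xi/u)-d$ at its children. By (9), the corresponding sets are $\varnothing$ and $\{u\}$.

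For the induction step, let the given cone have dimension $N$. We shall use its tree twice, the second time within a narrow range of directions and behind a hidden unit. Consider the auxiliary cone of dimension $e+2$,
$$X=\{w=(t,\xi):\ t\in\mathbb Z_+,\ \xi\in1-t+2\mathcal O,\ \text{all conjugates of }\xi\text{ are nonnegative}\},$$
with the points $w_0=(1,0)$ and $w_u=(0,u)$ and the forms
$$\varphi_0=2\operatorname{Tr}\xi+d(t-1),\qquad\varphi_u=\operatorname{Tr}(\xi/u)+d(t-1).$$
By (9), $\varphi_0$ vanishes on $X$ only at $w_0$, and $\varphi_u$ only at $w_0$ and $w_u$. At all other points of $X$, each form is at least $\max\{1,t-1\}$.

The new cone is $\mathbb Z_+^{N+1}\times X$, of dimension $N+e+3$. Lemma 6 transfers the given tree to $\mathbb Z_+^{N+1}$. Denote the resulting forms by $a^\nu\cdot x-\theta^\nu$ and their sets by $S_\nu$. The upper part of the new tree has the forms
$$a^\nu\cdot x-\theta^\nu+\Lambda\varphi_0(w).$$
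For a sufficiently large integer $\Lambda$, their sets are $S_\nu\times\{w_0\}$.

For each leaf $\nu$, apply Lemma 6 to the given tree again. This time take $a=a^\nu$ and a height bound, polynomial in $H$, that also exceeds all $a_j^\nu$ and $4(\theta^\nu+1)$. We obtain forms $a^{\nu\mu}\cdot x-\theta^{\nu\mu}$, sets $S_{\nu\mu}$ containing the origin, and an even integer $T_\nu$. The estimate on the coefficients gives, for every $\mu$,
$$\{x\in\mathbb Z_+^{N+1}:a^{\nu\mu}\cdot x\le T_\nu(\theta^\nu+\tfrac12)\}=S_\nu.$$

Attach to $\nu$ one copy of this tree for each of the $Q$ units $u$, with the forms
$$a^{\nu\mu}\cdot x-(1-t)\theta^{\nu\mu}-t\,T_\nu(\theta^\nu+\tfrac12)+\Lambda\varphi_u(w).$$
A sufficiently large $\Lambda\le H^{O(1)}$ makes the coefficient of $t$ positive and makes the corresponding sets equal to
$$(S_\nu\times\{w_0\})\cup(S_{\nu\mu}\times\{w_u\}).$$
The roots of the $Q$ copies differ from $\nu$ in nonempty sets lying over distinct points $w_u$. At all other internal nodes, the required property is inherited. The depth is $2(2^q-1)+1$ and the height is $H^{O(1)}$, which completes the induction.

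One more application of Lemma 6 gives a tree on the orthant of dimension $q(e+3)-1$. Take $H=k^c$ with a small constant $c>0$, so that all points of its sets have coordinates less than $k$. Adding dummy variables, we obtain a $Q$-tree of threshold functions on $B(n,k)$, of depth $2^q-1$, with $Q=\Omega(\log^ek)$.

Suppose that an algorithm makes fewer than $Q$ appeals in total. The adversary keeps a current node, initially the root, whose function agrees with all answers given. It answers appeals to the $M$-oracle by this function. It answers any guess different from this function by a point of disagreement.

If a guess equals the current function, the adversary moves to a child whose difference set contains none of the points used so far. Such a child exists because the $Q$ difference sets are disjoint. It then returns a point of that set.

After at most $2^q-2$ moves, the current node is still internal. Both it and one of its children agree with all answers, so $f$ has not been identified. Hence $\tau_r(n,k)\ge Q-r$. Theorem 2 is proved.

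**Theorem 3.** *For all $n\ge1$ and $r\ge0$,*
$$\max\Big\{1,\ \frac n{\lceil\log(r+2)\rceil}-4\Big\}\le\gamma(n,r)\le\frac{2n}{\log(r+2)}+1.$$
*In particular, $\gamma(n,r)=\Theta(1+n/\log(r+2))$ with absolute constants. Moreover,*
$$\frac n2-4\le\gamma(n,2)\le\gamma(n,1)\le\frac n2+1,\qquad\frac n3-4\le\gamma(n,6)\le\gamma(n,5)\le\frac n3+1.$$

PROOF. Consider the $k+1$ nondecreasing threshold functions of $x_1$. If $N\ge2$ of them remain, any appeal can be answered so that at least $\lfloor N/2\rfloor$ remain. For the $M$-oracle, give the majority value. For the $E$-oracle, return a point that splits the remaining functions as evenly as possible. Thus $\tau_r(n,k)\ge\lfloor\log k\rfloor-r$, and $\gamma(n,r)\ge1$.

Let $r\le2^q-2$. Theorem 2 with $e=\lfloor(n+1)/q\rfloor-3$ gives $\gamma(n,r)\ge n/q-4$; if $e<1$, this already follows from $\gamma\ge1$. Taking $q=\lceil\log(r+2)\rceil$ proves the lower bound.

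For the upper bound, choose $q$ with $4^{q-1}\le r+1<4^q$. Then $\binom{2q-2}{q-1}\le r+1$ and $q\ge\frac12\log(r+2)$, so Theorem 1 applies. The last two assertions are the cases $q=2$ and $q=3$ of Theorems 1 and 2. Theorem 3 is proved.
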